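\documentclass[final]{siamltex}
\usepackage[leqno]{amsmath}
\usepackage{amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\veps}{\varepsilon}
\newcommand{\lo}{{\rm lo}}
\newcommand{\hi}{{\rm hi}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Superpolynomial growth of the number of Gross--Pitaevskii eigenpairs on the square and the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the Gross--Pitaevskii eigenvalue problem $-\Delta v+Vv+\beta v^3=\lambda v$, $\|v\|=1$, with Dirichlet conditions and a fixed $\beta>0$. Let $N(\Lambda)$ be the number of real eigenpairs with $\lambda\le\Lambda$. In the linear case $N$ grows polynomially, by Weyl's law. We show that any nonzero interaction changes the type of growth. For almost every potential in a smooth random family, $\log\log N(\Lambda)\sim(\log2)\log\Lambda/\log\log\Lambda$ on the square, and $\Lambda^{1/4-o(1)}\le\log N(\Lambda)\le\Lambda^{1/2+o(1)}$ on the cube. The lower bounds need no randomness. They hold for every $\beta\ne0$, for every H\"older potential on the square, and for every potential on the cube whose even periodic extension is smooth. The eigenvectors that give the lower bounds are all attracting fixed points of the Jacobian-based inverse iteration for one and the same shift, with convergence factors tending to zero.
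\end{abstract}

\section{Introduction}\label{sect:intro}
Let $\DD=(0,\pi)^d$, $d\in\{2,3\}$, carry the normalized Lebesgue measure. Given a bounded potential $V$ and $\beta\in\RR$, set $A(v):=-\Delta+V+\beta v^2/\|v\|^2$, with Dirichlet conditions. The Gross--Pitaevskii equation (GPE) without rotation is the eigenvalue problem
\begin{equation}\label{eq:nepv}
A(v)v=\lambda v .
\end{equation}
An eigenpair is a real solution $(\lambda,v)$ with $\|v\|=1$. We write $N(\Lambda)$ for the number of eigenpairs with $\lambda\le\Lambda$, where $v$ and $-v$ are counted once.

Jarlebring, Kvaal and Michiels \cite{JKM} proposed to solve problems of this type with the inverse iteration
\begin{equation}\label{eq:invit}
v_{k+1}=\frac{(J(v_k)-\sigma I)^{-1}v_k}{\|(J(v_k)-\sigma I)^{-1}v_k\|},\qquad
J(v):=\frac{\partial}{\partial v}\big(A(v)v\big).
\end{equation}
It was extended to Hilbert spaces in \cite{AHP} and to phase-invariant problems in \cite{HH}. Its distinguishing feature is that the shift $\sigma$ gives access to excited states. For a linear problem, a generic shift selects one eigenspace, and there are only $O(\Lambda^{d/2})$ eigenvalues below $\Lambda$ to select from. It is pointed out in \cite{JKM} that a nonlinear problem can have several attracting eigenvectors for one shift. This leaves two questions. How many eigenpairs are there? How many of them can compete for the same shift?

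We show that both numbers are superpolynomial in $\Lambda$, and we bound them from both sides. Call $V$ \emph{admissible} if it is H\"older continuous on $\overline\DD$ (for $d=2$), or if its $2\pi$-periodic extension that is even in each variable is $C^\infty$ (for $d=3$). After rescaling, the harmonic potential on the square used in \cite{JKM} is admissible. To exclude continua of solutions we perturb a given potential $V_0$ to
\begin{equation}\label{eq:random}
V=V_0+\sum_{q\in\mathbb N_0^d}\xi_qb_q,\qquad
b_q(x):=\tau\,e^{-\log^2(2+|q|)}\prod_{i=1}^d\cos(q_ix_i).
\end{equation}
Here $\tau>0$ is arbitrary and the $\xi_q$ are independent and uniform on $[-1,1]$.

The main result, Theorem~\ref{thm:main}, is the following. For every $\beta>0$, every admissible $V_0$ and almost every $\xi$,
\begin{align}
\log N(\Lambda)&=2^{(1+o(1))\log\Lambda/\log\log\Lambda}&&(d=2),\label{eq:main2}\\
\Lambda^{1/4-o(1)}\le\log N(\Lambda)&\le\Lambda^{1/2+o(1)}&&(d=3).\label{eq:main3}
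\end{align}
The eigenvectors behind the lower bounds are all attracting for \eqref{eq:invit} with a single shift. Table~\ref{tbl:results} lists the assumptions used in each part.

We do not close the gap between the two exponents in \eqref{eq:main3}. We do show, for $V=0$, that the exponent $1/2$ cannot be lowered in a bound that is uniform in $0<\beta\le1$ (Corollary~\ref{cor:uniform}).

\begin{table}[t]
\begin{center}\small
\begin{tabular}{l|c|l|l}
&$\beta$&Domain and potential&Conclusion\\\hline
Section~\ref{sect:count}&$>0$&convex, $V$ bounded&upper bound for eigenpairs with a given gap\\
Section~\ref{sect:ae}&$>0$&$\DD$, almost every $V$&lower bound for every gap\\
Section~\ref{sect:appl}&$\ne0$&$\DD$, $V$ admissible&many attracting eigenvectors for one shift
\end{tabular}
\caption{Assumptions for the three parts of the analysis.\label{tbl:results}}
\end{center}
\end{table}

The closest earlier results concern bifurcation from a multiple eigenvalue. Mugnai and Pistoia \cite{MP} showed that $(3^k-1)/2$ pairs of branches of the cubic problem leave a $k$-fold Dirichlet eigenvalue of a rectangle, and they treated the second eigenvalue of the cube. See also \cite{CF} and the computations in \cite{NSS}. Our approximate eigenvectors have the same form as theirs. Those results hold for amplitudes below a threshold that depends on the eigenvalue, so they give no growth rate at fixed $\beta$. In our setting neither the potential nor the nonlinearity is small compared with the distance between eigenvalues of $-\Delta$.

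Weyl asymptotics are known for the minimax eigenvalues of certain odd semilinear problems \cite{Chi}, but these need not exhaust the eigenpairs. States without a linear counterpart are discussed in \cite{DP}, and many excited states have been computed by deflation \cite{CKF}. For a discretization with $n$ unknowns there is the algebraic bound $(3^n-1)/2$ \cite{CS}, which diverges under mesh refinement. We know of no earlier bounds like \eqref{eq:main2} or \eqref{eq:main3} for the differential equation.

Several tools are borrowed. Reducing stationary states to finitely many modes to prove generic finiteness goes back to \cite{FT}. Counting quantitatively nondegenerate solutions by polynomial approximation follows Yomdin \cite{Yom}, and proving such nondegeneracy with probability one is modeled on the work of Kaloshin and Hunt \cite{KH} on periodic points. Lemma~\ref{lem:bilinear} is a weighted form of an argument of Zygmund \cite{Zyg}. Choosing frequencies that avoid resonances is standard in KAM theory, e.g., \cite{PP}.

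We use the following notation. The $L^2$ inner product is $\ip\cdot\cdot$, and $\|\cdot\|$ denotes the $L^2$ norm and the corresponding operator norm. We set $X:=H^2\cap H^1_0$ with $\|w\|_X:=\|\Delta w\|$, and $(u\otimes v)w:=\ip vw u$. Positive constants $C,c$ may change between occurrences, and never depend on the height in the spectrum. Finally,
\[
R=R(\Lambda):=2^{\log\Lambda/\log\log\Lambda}\quad(d=2),\qquad R:=\Lambda^{1/2}\quad(d=3),
\]
and $a\preceq b$ means $a\le R^{o(1)}b$ as $\Lambda\to\infty$. By the divisor bound \cite[Theorem 317]{HW}, an integer $l\le4\Lambda$ has $\preceq R$ representations as a sum of $d$ squares.

\section{Preliminaries and the spectral gap}
Eigenpairs are the zeros of
\[
F(\lambda,v):=\big((-\Delta+V+\beta v^2-\lambda)v,\ \tfrac12(\|v\|^2-1)\big).
\]
With $L:=-\Delta+V+3\beta v^2-\lambda$, the derivative is $F'(t,w)=(Lw-tv,\ip vw)$. At an eigenpair we have $Lv=2\beta v^3$. Let $L_\perp$ be the compression of $L$ to $v^\perp$. The \emph{gap} of the eigenpair is
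\[
g:=\dist(0,\spec L_\perp).
\]
The \emph{convergence factor} of a fixed point of \eqref{eq:invit} is the spectral radius of the derivative of the iteration map there. We call the fixed point \emph{attracting} if this factor is less than one. It then attracts a neighborhood in $X$, by Ostrowski's theorem \cite[Proposition 3.1]{AHP}.

\begin{lemma}[Gap and convergence factor]\label{lem:factor}
If $(\lambda,v)$ is an eigenpair and $0<\lambda-\sigma<g/2$, then $v$ is attracting, with convergence factor at most $(\lambda-\sigma)/(g-\lambda+\sigma)$.
\end{lemma}
\begin{proof}
We have $J(v)=L+\lambda-2\beta v^3\otimes v$ and $J(v)v=\lambda v$. Hence $J(v)$ is block triangular with respect to $\RR v\oplus v^\perp$, with diagonal blocks $\lambda$ and $L_\perp+\lambda$. So $J(v)-\sigma$ is invertible and $v$ is a fixed point. The derivative of the iteration map is $(\lambda-\sigma)(I-v\otimes v)(J(v)-\sigma)^{-1}$; see \cite[Theorem 3.1]{JKM} and \cite[(10)]{AHP}. It vanishes on $v$ and equals $(\lambda-\sigma)(L_\perp+\lambda-\sigma)^{-1}$ on $v^\perp$.
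\end{proof}

The next lemma holds on any bounded convex domain in $\RR^d$. On such a domain $\|\cdot\|_X$ is equivalent to the $H^2$ norm, and $X$ is an algebra embedded in $C^{0,1/2}$.

\begin{lemma}[A priori bounds]\label{lem:apriori}
Let $0<\beta\le B$ and $\|V\|_\infty\le B$. An eigenpair with $\lambda\le\Lambda$, $\Lambda\ge2$, satisfies
\[
\lambda\ge-B,\qquad\beta v^2\le\lambda+B,\qquad\|v\|_X\le C\Lambda .
\]
If $g>0$, the inverse of $F':\RR\times X\to L^2\times\RR$ has norm at most $\Lambda^C/\min(g,1)$.
\end{lemma}
\begin{proof}
Testing \eqref{eq:nepv} with $v$ gives the first bound. Testing with the positive part of $\pm v-\sqrt{(\lambda+B)/\beta}$ gives the second, and the equation then gives the third.

To solve $F'(t,w)=(f,s)$, write $w=sv+w_\perp$. Then $L_\perp w_\perp$ is the projection of $f-2\beta sv^3$ onto $v^\perp$, and $t=2\beta\ip w{v^3}-\ip fv$. The equation $Lw=f+tv$ bounds $\|\Delta w\|$.
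\end{proof}

\section{Upper bounds for the number of eigenpairs}
\subsection{Eigenpairs with a given gap}\label{sect:count}
In this subsection the domain is any bounded convex subset of $\RR^d$, $d\in\{2,3\}$. Let $(\mu_j,e_j)$ be the orthonormal Dirichlet eigenpairs of $-\Delta$. The count is controlled by the local density of states,
\[
M:=1+\sup_{x,\;\nu\in\RR}\ \sum_{\mu_j\le2\Lambda}\frac{e_j(x)^2}{1+|\mu_j-\nu|}.
\]
On $\DD$ the $\mu_j$ are integers and we can take $e_j^2\le2^d$, so that
\begin{equation}\label{eq:MR}
M\preceq R .
\end{equation}

Fix $B>0$ and $\nu\in[-B,\Lambda]$, and let $\Lambda$ be large. Put $\|w\|_+^2:=\sum_j(1+|\mu_j-\nu|)\ip w{e_j}^2$. Split $w=w_\lo+w_\hi$, where $w_\lo$ consists of the modes with $\mu_j\le\nu+2B+7$. The point of the following lemma is that $U$ enters only through an integral. In the applications $\int U$ is bounded by the normalization, although $U$ may be as large as $\Lambda$.

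\begin{lemma}[Control by the low modes]\label{lem:low}
Let $U\ge0$ be bounded and $\|\tilde V\|_\infty\le B+1$. Suppose that $w\in X$ and $t\ge0$ satisfy $\|(-\Delta-\nu+\tilde V+U)w\|\le\|w\|+t$. Then
\[
\|w\|_+^2\le C\int(1+U)w_\lo^2+Ct^2,
\]
where $C$ depends only on $B$.
\end{lemma}
\begin{proof}
Test with $w_\hi-w_\lo$, which has the same norm as $w$. Since $w(w_\hi-w_\lo)=w_\hi^2-w_\lo^2$ and $U\ge0$, we get
\[
\sum_{\hi}(\mu_j-\nu)\ip w{e_j}^2+\sum_{\lo}(\nu-\mu_j)\ip w{e_j}^2-(B+3)\|w\|^2\le\int Uw_\lo^2+t^2 .
\]
On the left, the coefficient of a high mode is at least $\frac12(1+|\mu_j-\nu|)$. The coefficient of a low mode is at least $\frac12(1+|\mu_j-\nu|)-C$.
\end{proof}

We also need the dual Sudakov inequality \cite{PT}. Let $G$ be a standard Gaussian vector in a finite-dimensional Euclidean space that carries a second norm $\|\cdot\|'$. Then the Euclidean unit ball can be covered by $\exp(C(\mathbb E\|G\|'/t)^2)$ balls of radius $t$ in the second norm, with an absolute constant $C$.

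\begin{theorem}[Counting bound]\label{thm:upper}
Let $0<\beta\le B$ and $\|V\|_\infty\le B$. For $\Lambda\ge C$ and $0<\gamma\le1/\Lambda$, the number of eigenpairs with $\lambda\le\Lambda$ and $g\ge\gamma$ is at most
\[
\exp\big(CM(\log^2\Lambda+\log\log(1/\gamma))\big),
\]
where $C$ depends only on $B$ and the domain.
\end{theorem}
\begin{proof}
It suffices to treat the set $\mathcal Z$ of eigenpairs with $\lambda\le\Lambda$ and $\lambda\in[\nu,\nu+1]$. We cover $\mathcal Z$ by small sets and then count within each of them.

\emph{Covering.} For $(\lambda,v),(\lambda',v')\in\mathcal Z$, the difference $w=v-v'$ satisfies
\[
(-\Delta+V-\lambda+U)w=(\lambda-\lambda')v',\qquad U:=\beta(v^2+vv'+v'^2)\ge0 .
\]
Since $\int U\le3\beta$, Lemma~\ref{lem:low} gives
\begin{equation}\label{eq:reverse}
\|w\|_++|\lambda-\lambda'|\le C\big(\|w_\lo\|_\infty+|\lambda-\lambda'|\big).
\end{equation}
We use the left-hand side as a metric on $\mathcal Z$.

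Let $G$ be a standard Gaussian vector in the space of low modes with the norm $\|\cdot\|_+$. Each $G(x)$ has variance at most $M$. A function $f$ in this space has $C^{0,1/2}$ norm at most $C\Lambda\|f\|_\infty$. So $\|f\|_\infty$ is at most twice the maximum of $|f|$ over a fixed set of $\Lambda^C$ points, and $\mathbb E\|G\|_\infty\le C\sqrt{M\log\Lambda}$.

Take a subset of $\mathcal Z$ of diameter $\varrho$. By the dual Sudakov inequality, it splits into $\exp(CM\log\Lambda)$ parts on which the right-hand side of \eqref{eq:reverse} is at most $\varrho/2$. Thus the diameter can be halved at this cost, at every scale. The diameter of $\mathcal Z$ is at most $C\Lambda$, and the equation for $w$ gives $\|w\|_X\le C\Lambda\|w\|+|\lambda-\lambda'|$. Hence, for any fixed $c_1$, the set $\mathcal Z$ is a union of $\exp(CM\log^2\Lambda)$ pieces of diameter at most $\Lambda^{-c_1}/4$ in $\RR\times X$.

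\emph{Reduction.} Fix a piece and a point $(\lambda_0,v_0)$ in it. Let $L_0$ be the corresponding operator $L$, let $\Pi$ be its spectral projector for $[-1,1]$, and let $r$ be the rank of $\Pi$. Take a basis $w_1,\dots,w_r$ of the range of $\Pi$ that is orthonormal for $\|\cdot\|_+$. Bessel's inequality gives $\sum_iw_{i,\lo}(x)^2\le M$. Applying Lemma~\ref{lem:low} to each $w_i$, with $U=3\beta v_0^2$ and $t=0$, and summing, we obtain
\[
r\le CM .
\]

Put $z:=(\lambda-\lambda_0,\Pi(v-v_0))$ and $y:=(I-\Pi)(v-v_0)$, and extend the polynomial map $F=(F_1,F_2)$ to complex arguments. Both $\Pi$ and $L_0^{-1}(I-\Pi)$ have norm at most $C\Lambda$ from $L^2$ to $X$. If $c_1$ is large enough, the contraction principle therefore shows that for $|z|\le\Lambda^{-c_1}$ the equation $(I-\Pi)F_1=0$ has a unique solution with $\|y\|_X\le\Lambda^{-c_1/2}$. This solution is holomorphic in $z\in\mathbb C^{r+1}$.

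Substituting it into $(\Pi F_1,F_2)$ gives a holomorphic map $\Phi$ into $\mathbb C^{r+1}$, bounded by $\Lambda^C$. Distinct eigenpairs in the piece give distinct zeros of $\Phi$ with $|z|\le\Lambda^{-c_1}/4$. The matrix $\Phi'$ is a Schur complement of $F'$. So Lemma~\ref{lem:apriori} gives $\|\Phi'^{-1}\|\le\gamma^{-C}$ at the zeros with $g\ge\gamma$.

\emph{Counting.} Cauchy's estimates on complex lines give $\|\Phi''\|\le\Lambda^C$ for $|z|\le\Lambda^{-c_1}/2$. They also show that the Taylor polynomial $\Phi_k$ of degree $k$ approximates $\Phi$ on this ball in $C^1$, with error at most $\Lambda^C(3/4)^k$. By the first bound, the zeros under consideration are $\gamma^{c_2}$-separated for some constant $c_2$. Take $k=\lceil C\log(1/\gamma)\rceil$ with $C$ large. By the contraction principle, each of these zeros lies within $\gamma^{c_2}/3$ of a nondegenerate zero of $\Phi_k$. By B\'ezout's theorem, $\Phi_k$ has at most $k^{r+1}$ such zeros.
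\end{proof}

\subsection{The gap for almost every potential}\label{sect:ae}
We return to $\DD$. Theorem~\ref{thm:upper} depends on $\gamma$ only through $\log\log(1/\gamma)$, so a very weak lower bound for the gap is enough to count all eigenpairs.

We use the following consequence of \cite[Theorem 2.2 and Corollary 2.3]{NTTV}. Let $U$ be bounded, and let $\psi$ lie in the spectral subspace of the Dirichlet operator $-\Delta+U$ for $(-\infty,1]$. For every ball $\mathcal B\subset\DD$ of radius $\varrho\le1/4$,
\begin{equation}\label{eq:ucp}
\|\psi\|_{L^2(\mathcal B)}\ge\varrho^{\,C(1+\|U\|_\infty^{2/3})}\|\psi\| .
\end{equation}

\begin{theorem}[Almost sure gap]\label{thm:gap}
Let $\beta>0$, let $V_0$ be bounded, and let $V$ be given by \eqref{eq:random}. There is a constant $C$ such that, for almost every $\xi$ and all sufficiently large integers $n$, every eigenpair with $\lambda\le n$ has $g\ge\exp(-n^C)$.
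\end{theorem}
\begin{proof}
\emph{Transversality.} Let $(\lambda,v)$ be an eigenpair with $\lambda\le n$, for some $\xi$. We claim that there is a set $\mathcal I$ of at most $n^C$ indices $q$, all with $|q|\le e^{2n}$, such that the derivative of $F$ with respect to $(\lambda,v,\xi_{\mathcal I})$ has a right inverse of norm at most $\Theta:=\exp(n^C)$.

Let $\Pi$ be the spectral projector of $L$ for $[-1,1]$. Since $L\ge-\Delta-n-C$, its rank $r$ is at most $n^C$. We have $\max|v|\ge1$, and $v$ vanishes on $\partial\DD$ and has $C^{0,1/2}$ norm at most $Cn$. So $|v|\ge1/2$ on a ball of radius $n^{-3}$ in $\DD$. By Lemma~\ref{lem:apriori} and \eqref{eq:ucp},
\begin{equation}\label{eq:ucp2}
\|v\,\Pi\psi\|\ge\exp(-Cn^{2/3}\log n)\|\Pi\psi\|\qquad\text{for all }\psi .
\end{equation}

On the vectors $(0,w)$ with $\Pi w=0$, the map $F'$ is bounded below by $n^{-C}$. The orthogonal complement of their image in $L^2\times\RR$ is
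\[
Y=\{(\psi,s):\ (I-\Pi)\psi=-sL^{-1}(I-\Pi)v\},\qquad\dim Y=r+1 .
\]
For a unit vector $(\psi,s)\in Y$, set $\zeta:=\|v\psi\|+|2\beta\ip{v^3}\psi+s|$. Then $\|(I-\Pi)\psi\|\le|s|\le Cn\zeta$, and so $\|v\Pi\psi\|\le n^C\zeta$. Together with \eqref{eq:ucp2} this forces $\zeta\ge e^{-n}$ for large $n$. Moreover $\|v\psi\|_{H^1}\le n^C$, so the part of the cosine series of $v\psi$ with $|q|>e^{2n}$ has norm at most $n^Ce^{-2n}$. It follows that one of the vectors
\[
F'(0,v)=(2\beta v^3,1),\qquad\partial F/\partial\xi_q=(b_qv,0)\quad(|q|\le e^{2n}),
\]
has an inner product with $(\psi,s)$ of modulus at least $e^{-n^3}$.

We can therefore choose $r+1$ of these vectors successively, so that the projection of each onto $Y$ has distance at least $e^{-n^3}$ from the span of the earlier projections. The projections have norm at most $n^C$, and their determinant has modulus at least $e^{-n^3(r+1)}$. The claim follows from Cramer's rule.

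\emph{Volume of the solution set.} Fix $\mathcal I$ and the $\xi_q$ with $q\notin\mathcal I$. Let $\mathcal M$ be the set of zeros $(\lambda,v,\xi_{\mathcal I})$ of $F$ with $\lambda\le n$ and $\xi_{\mathcal I}\in[-1,1]^{\mathcal I}$ at which such a right inverse exists. Since $F'$ has index zero, the kernel of the full derivative has dimension $|\mathcal I|$. The second derivative is bounded by $n^C$ near $\mathcal M$. By the implicit function theorem, the zeros within distance $\Theta^{-2}$ of a point of $\mathcal M$ lie on a smooth $1$-Lipschitz graph over this kernel. They have $|\mathcal I|$-dimensional volume at most $1$.

For two points of $\mathcal M$ the equation gives
\[
\|v-v'\|_X\le Cn\|v-v'\|+|\lambda-\lambda'|+C|\xi_{\mathcal I}-\xi'_{\mathcal I}| .
\]
The modes with $\mu_j>n^2$ can be absorbed in the left-hand side. So distances in $\mathcal M$ are controlled, up to a factor $n^C$, by $n^C$ coordinates of size at most $n$. Thus $\exp(n^C)$ of the above balls cover $\mathcal M$, and its volume is at most $\exp(n^C)$.

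\emph{Small gaps.} Suppose that $g\le\gamma<1/(2\Theta)$ at a point of $\mathcal M$. An eigenfunction $w$ of $L_\perp$ gives a vector $(t,w,0)$ of norm at least $1$ whose image under the derivative has norm at most $\gamma$. Correcting it with the right inverse gives a tangent vector of norm at least $1/2$ whose $\xi_{\mathcal I}$-component has norm at most $\Theta\gamma$. In particular $\mathcal I\ne\emptyset$. The projection onto $\xi_{\mathcal I}$ is $1$-Lipschitz, so its Jacobian determinant at this point is at most $2\Theta\gamma$.

By the area formula, such points project onto a set of measure at most $\gamma\exp(n^C)$. Integrate over the remaining $\xi_q$ and sum over the $\exp(n^C)$ choices of $\mathcal I$. The probability that some eigenpair with $\lambda\le n$ has $g\le\gamma$ is then at most $\gamma\exp(n^{C_1})$ for some constant $C_1\ge1$. Take $\gamma=\exp(-2n^{C_1})$ and apply the Borel--Cantelli lemma.
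\end{proof}

\section{Eigenpairs that share a shift}\label{sect:share}
\subsection{Estimates on the torus}
From now on $\beta\ne0$ is fixed and $n\le\Lambda/2$ is a large integer. Subtracting a constant, we assume that $V$ has mean zero. We extend $V$ evenly, and wave functions oddly, in each variable to the torus $(\RR/2\pi\ZZ)^d$. This preserves all $L^p$ norms.

Let $\cE:=\{a\in\ZZ^d:|a|^2=n\}$, and let $\cE_+$ be its subset with positive coordinates. The functions
\[
e_a(x):=2^{d/2}\prod_i\sin(a_ix_i),\qquad a\in\cE_+,
\]
form an orthonormal basis of the kernel of $-\Delta-n$. The frequencies of $e_a$ form the set $[a]$ obtained from $a$ by sign changes. Define
\[
D:=I+|-\Delta-n|,\qquad\|w\|_\pm:=\|D^{\pm1/2}w\|,\qquad\|T\|_*:=\|D^{-1/2}TD^{-1/2}\|,
\]
and let $D(p)=1+\big||p|^2-n\big|$ be the symbol of $D$.

We use the following bound for lattice points. For $l\le4\Lambda$, any hyperplane contains $\preceq1$ points $p\in\ZZ^d$ with $|p|^2=l$. For $d=2$ there are at most two. For $d=3$ this is the known bound $O_\epsilon(l^\epsilon)$ for plane sections; see \cite[(2.2)]{BM}.

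\begin{lemma}[Bilinear estimate]\label{lem:bilinear}
Uniformly in $q\in\ZZ^d\setminus\{0\}$,
\begin{equation}\label{eq:bilinear}
\sum_p\frac1{D(p)D(p+q)}\preceq1 .
\end{equation}
Consequently $\|w\|_4\preceq\|w\|_+$ and $\|f\|_-\preceq\|f\|_{4/3}$, and multiplication by $f$ satisfies $\|f\|_*\preceq\|f\|_2$. The Hilbert--Schmidt norm of $D^{-1/2}VD^{-1/2}$ is $\preceq1$.
\end{lemma}
\begin{proof}
Given $l,l'\le4n$, the points with $|p|^2=l$ and $|p+q|^2=l'$ lie in a hyperplane, so there are $\preceq1$ of them. Summing over $l,l'$ costs a factor $C\log^2n$. The terms with exactly one of $|p|^2,|p+q|^2$ above $4n$ contribute at most $Cn^{-1}\sum_{|p|^2\le4n}D(p)^{-1}\le C$. The remaining terms contribute at most $C\sum_{p\ne0}|p|^{-4}$. This proves \eqref{eq:bilinear} and hence the Hilbert--Schmidt bound.

For $q\ne0$, the Cauchy--Schwarz inequality gives
\[
|\widehat{w^2}(q)|^2\preceq\sum_pD(p)D(q-p)|\hat w(p)|^2|\hat w(q-p)|^2 .
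\]
Summing over $q$ and using $|\widehat{w^2}(0)|\le\|w\|^2$ gives the $L^4$ bound. The other two bounds follow by duality and H\"older's inequality.
\end{proof}

The potential can move some eigenvalues of $-\Delta$ to a position arbitrarily close to the one we aim at. We isolate these eigenvalues as follows. Let $\cG\subset\cE_+$ be a set of modes, to be chosen so that $V$ acts weakly on them. Let $P$ be the orthogonal projector onto their span, and put $Q:=I-P$. Define
\[
H:=Q(-\Delta+V-n)Q\quad\text{on the range of }Q .
\]
Let $\Pi$ be the spectral projector of $H$ for $[-\frac14,\frac14]$, let $r$ be its rank, and put $P_1:=P+\Pi$.

\begin{lemma}[Few resonant eigenvalues]\label{lem:few}
We have $\|DP_1\|\le C$ and $r\preceq1+|\cE_+\setminus\cG|$.
\end{lemma}
\begin{proof}
On the range of $Q$ we have $(-\Delta-n)w=Hw-QVw$, which gives the first bound. If $w=\Pi w$ is also orthogonal to every $e_a$ with $a\in\cE_+\setminus\cG$, then $w$ has no frequencies in $\cE$. Hence
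\[
\|w\|_+\le2\|(-\Delta-n)w\|_-\le\tfrac12\|w\|+2\|Vw\|_- ,
\]
so $\|w\|_+\le4\|Vw\|_-$. By the Hilbert--Schmidt bound, a subspace with this property has dimension $\preceq1$.
\end{proof}

Put $\kappa:=\int e_a^4-3$, which equals $-3/4$ for $d=2$ and $3/8$ for $d=3$. Suppose that $m_0,\eta>0$ satisfy
\begin{equation}\label{eq:param}
r+1=o(m_0),\qquad\eta(r+1)m_0=o(1).
\end{equation}
For integers $m\in[m_0/2,m_0]$, the numbers $\kappa\beta/m$ are at least $|\kappa\beta|/m_0^2$ apart. Each eigenvalue of $H$ is within $\eta$ of at most $1+C\eta m_0^2$ of them, and only $r$ eigenvalues matter. We can therefore fix such an $m$ with
\begin{equation}\label{eq:theta}
\dist(\theta,\spec H)\ge\eta,\qquad\theta:=\kappa\beta/m .
\end{equation}

\subsection{From approximate to exact eigenpairs}
For a set $S\subset\cG$ with $m$ elements and signs $s\in\{\pm1\}^S$, define
\[
v_s:=\frac1{\sqrt m}\sum_{a\in S}s_ae_a,\qquad\lambda_0:=n+3\beta+\theta .
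\]
The approximate eigenvalue $\lambda_0$ does not depend on $s$. We also introduce the symmetric operators
\[
W:=v_s^2-I-2v_s\otimes v_s,\qquad E:=V-QVQ+3\beta(W-PWP).
\]

\begin{proposition}[Construction of attracting eigenvectors]\label{prop:construct}
Assume \eqref{eq:param} and \eqref{eq:theta}, and let $0<\rho\le R^{-c_0}\eta^2$ with a fixed $c_0>0$. Suppose that the following hold uniformly for $s$ in a set $\Sigma$ of sign vectors.
\begin{itemize}
\item[(a)] $PWP$ is diagonal in the basis $e_a$. Its entries equal $\kappa/m$ on $S$ and are nonnegative integer multiples of $1/(2m)$ on $\cG\setminus S$.
\item[(b)] $\|E\|_*=o(1)$, $\ \|D^{-1/2}EP_1\|=o(\sqrt\eta)$, and $\|P_1EP_1\|=o(\eta)$.
\item[(c)] There is $u_s\in X$ with $\|u_s\|_4\preceq\rho$ and
\[
\|(-\Delta-n)u_s+Vv_s+\beta(W-\kappa/m)v_s\|\preceq\rho .
\]
\end{itemize}
Then there is a shift $\sigma=\lambda_0+o(\eta)$ for which \eqref{eq:invit} has at least $|\Sigma|/2$ attracting eigenvectors, distinct up to sign. They have eigenvalue $\lambda_0+o(\eta)$, gap at least $c\eta$, and convergence factor $o(1)$.
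\end{proposition}
\begin{proof}
\emph{The linearization.} At $(\lambda_0,v_s)$ we have
\[
L=T+E+6\beta v_s\otimes v_s,\qquad T:=(3\beta PWP-\theta P)\oplus(H-\theta).
\]
By (a), the first block of $T$ is diagonal with entries of modulus at least $3|\beta|/(8m)\ge\eta$, and $Tv_s=2\theta v_s$. On the range of $\Pi$ we have $|T|\ge\eta$ by \eqref{eq:theta}. On the range of $Q$ we have $\|Dw\|\le C\|(|H-\theta|+\Pi)w\|$. Since the square root is operator monotone, $D\le C(|H-\theta|+\Pi)$ there. Altogether,
\[
\ip{|T|w}w\ge\eta\|P_1w\|^2+c\|(I-P_1)w\|_+^2\ge c\eta\|w\|_+^2 .
\]
The first inequality and (b) give $\big\||T|^{-1/2}E|T|^{-1/2}\big\|=o(1)$.

The space $v_s^\perp$ is invariant under $T$. A Neumann series shows that the compression of $L$ to this space has an inverse of norm at most $C/\eta$ from $\|\cdot\|_-$ to $\|\cdot\|_+$. Also $\|Lv_s\|_-\le C$. Eliminating as in Lemma~\ref{lem:apriori}, we obtain
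\begin{equation}\label{eq:inverse}
\|F'(\lambda_0,v_s)^{-1}\|\le C/\eta ,
\end{equation}
with the norm $\|\cdot\|_-$ for the data and $\|\cdot\|_+$ for the solution.

\emph{The contraction.} Since $Wv_s=v_s^3-3v_s$, the first component of $F(\lambda_0,v_s+u_s)$ is the sum of the expression in (c) and
\[
(V+n-\lambda_0)u_s+\beta\big((v_s+u_s)^3-v_s^3\big).
\]
By Lemma~\ref{lem:bilinear}, $F(\lambda_0,v_s+u_s)$ has norm $\preceq\rho$. Consider the ball about $(\lambda_0,v_s+u_s)$ of radius
\[
\varrho:=R^{c_0/2}\rho/\eta\le R^{-c_0/2}\eta
\]
in the norm $|t|+\|w\|_+$. On this ball $\|v-v_s\|_4\preceq\varrho$, and therefore $\|F'(\lambda,v)-F'(\lambda_0,v_s)\|\preceq\varrho$. The map $x\mapsto x-F'(\lambda_0,v_s)^{-1}F(x)$ thus has Lipschitz constant $o(1)$ and moves the center by $o(\varrho)$.

Its fixed point is an eigenpair, which lies in $\RR\times X$ by elliptic regularity, and
\[
|\lambda-\lambda_0|+\|v-v_s\|=o(\eta).
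\]
The bound \eqref{eq:inverse} persists at this point. Applying it to eigenfunctions of $L_\perp$ gives $g\ge c\eta$.

\emph{The shift.} Different $v_s$ are at least $2/\sqrt m$ apart, so they give different eigenvectors. Choose $\zeta=o(\eta)$ with $|\lambda-\lambda_0|<\zeta$ for all $s\in\Sigma$, and put $\sigma:=\lambda_0-\zeta$. Lemma~\ref{lem:factor} completes the proof.
\end{proof}

\section{Application to the square and the cube}\label{sect:appl}
In both constructions we fix $0<\delta<1/100$ and let $\Lambda\to\infty$. The stated results follow by letting $\delta$ tend to zero sufficiently slowly. The arithmetic input is proved in Appendix~\ref{sect:arith}. We write $P_S$ for the projector onto the span of the $e_a$ with $a\in S$. Note that $V-QVQ=VP+PVQ$.

\subsection{The square}
\begin{theorem}[Attracting eigenvectors on the square]\label{thm:square}
Let $d=2$ and $\beta\ne0$, and let $V$ be H\"older continuous. For all large $\Lambda$ there is a shift for which \eqref{eq:invit} has at least $\exp(R^{1-o(1)})$ attracting eigenvectors with $\lambda\le\Lambda$ and convergence factor $o(1)$.
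\end{theorem}
\begin{proof}
Let $\alpha\le1/2$ be a H\"older exponent of $V$. Take $n$ and $k$ from Lemma~\ref{lem:circle} with $C_0=10/\alpha$, and set
\[
Z:=2^{10k/\alpha}=\Lambda^{o(1)},\quad\cG:=\cE_+,\quad m_0:=2^k,\quad\eta:=2^{-2k},\quad\rho:=2^{-9k}.
\]
Since $r\preceq1$ and $2^k\ge R^{1-2\delta}$, condition \eqref{eq:param} holds. Choose $m$ as in \eqref{eq:theta}. Let $S$ be any $m$ of the $2^k$ points of $\cE_+$, and allow all signs.

We claim that for $a,b\in\cE$ with $a+b\ne0$ and $p\in\ZZ^2\setminus\{-a,-b\}$,
\begin{equation}\label{eq:transversal}
\max\{D(p),D(p+a+b)\}\ge Z .
\end{equation}
Suppose not. Put $y:=p+a$ and $z:=p+b$, and let $j:=|p|^2-n$ and $j':=|p+a+b|^2-n$. Then $|j|,|j'|<Z$, and
\[
2y\cdot z=j+j',\qquad2y\cdot(a+b)=2z\cdot(a+b)=j'-j .
\]
If $a=b$, then $0<|y|^2\le Z$ and $|a\cdot y|\le Z$, contrary to Lemma~\ref{lem:circle}. If $a\ne b$, then $a+b$ and $a-b$ are orthogonal and have length at least $\Lambda^{1/5}$. The components of $y$ and $z$ along $a+b$ are therefore $o(1)$. Their components along $a-b$ differ by $|a-b|$ and have product $O(Z)$, so one of these is $o(1)$ too. Thus $y=0$ or $z=0$, a contradiction.

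Multiplication by $v_s^2$ maps $e^{ip\cdot x}$ to $\sum_{a,b}\hat v_s(a)\hat v_s(b)e^{i(p+a+b)\cdot x}$. There are $16m^2$ terms, with coefficients of modulus $1/(4m)$. The terms with $a+b=0$ give $I$. The terms with $a=-p$ give $v_s\otimes v_s$, and so do those with $b=-p$. This counts the pairs $(-p,p)$, $(p,-p)$ and $(-p,-p)$ twice, and each of these acts on odd functions as $P_S/(4m)$.

Hence $W-(\kappa/m)P_S$ consists exactly of the terms covered by \eqref{eq:transversal}. It has no entries between points of $\cE$, which gives (a), and
\[
\|W-(\kappa/m)P_S\|_*\le4mZ^{-1/2}\le4\rho .
\]

A Fej\'er mean $V^\flat$ of $V$ with frequencies $0<|q|\le Z$ satisfies $\|V-V^\flat\|_\infty\le CZ^{-\alpha}$. By Lemma~\ref{lem:circle}, the range of $V^\flat P$ contains only frequencies with $D\ge Z$. So $\|D^{-1/2}VP\|\le C\rho$ and $\|E\|_*\le C\rho$. Together with $\|DP_1\|\le C$, this gives (b).

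Finally, $f:=V^\flat v_s+\beta(W-\kappa/m)v_s$ has no frequencies in $\cE$, and $\|f\|_-\le C\rho$. So (c) holds with $u_s:=-(-\Delta-n)^{-1}f$. Proposition~\ref{prop:construct} gives $2^{m-1}$ eigenvectors, where $m\ge R^{1-2\delta}/2$.
\end{proof}

\subsection{The cube}
Two spheres meet in a circle, so \eqref{eq:transversal} has no analogue for $d=3$. We instead choose both the set $S$ and the signs at random.

\begin{theorem}[Attracting eigenvectors on the cube]\label{thm:cube}
Let $d=3$ and $\beta\ne0$, and let $V$ be admissible. For all large $\Lambda$ there is a shift for which \eqref{eq:invit} has at least $\exp(\Lambda^{1/4-o(1)})$ attracting eigenvectors with $\lambda\le\Lambda$ and convergence factor $o(1)$.
\end{theorem}
\begin{proof}
\emph{Step 1: parameters.} Let $K$ be the largest power of two with $4K^4\le\Lambda$. Take $n'$, $\cE'$ and $\cA'$ from Lemma~\ref{lem:sphere}, and put $n:=K^2n'$ and $\cA:=K\cA'$. A sum of three squares is divisible by four only if all three are even, so $\cE=K\cE'$.

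Let $\cG$ be the set of $p\in\cE_+$ with $p\cdot q\ne0$ for all integer vectors $0<|q|\le K^\delta$. Then $\cA\subset\cG$. The bound for plane sections and Lemma~\ref{lem:few} give $r\preceq K^{3\delta}$. Set
\[
\veps:=K^{-12\delta},\quad m_0:=\tfrac12\veps|\cA|\asymp K^{1-12\delta},\quad\eta:=K^{-1+8\delta},\quad\rho:=K^{-2+4\delta}.
\]
Then \eqref{eq:param} holds and $\rho=K^{-12\delta}\eta^2$. Choose $m$ as in \eqref{eq:theta}. Let $\varphi_1,\dots,\varphi_r$ be an orthonormal basis of the range of $\Pi$. These functions do not depend on $S$ or $s$, and $\|\varphi_i\|_+\le C$.

For any $S\subset\cA$ with $m$ elements,
\begin{equation}\label{eq:W}
W=\frac1m\sum_{a\in S}(e_a^2-1)-\frac2mP_S+\frac1m\sum_{a\ne b\in S}s_as_bW_{ab},
\end{equation}
where $W_{ab}:=e_ae_b-e_a\otimes e_b-e_b\otimes e_a$.

\emph{Step 2: kernel bounds.} Let $k(p,p')\ge0$ be symmetric. By the Cauchy--Schwarz inequality,
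\begin{equation}\label{eq:schur}
\sum_{p,p'}k(p,p')|\hat w(p)||\hat w'(p')|\le\Big(\sup_p\sum_{p'}\frac{k(p,p')}{D(p')}\Big)\|w\|_+\|w'\|_+ .
\end{equation}

The Fourier coefficients of $e_a^2-1$ are bounded by $1$ and supported in
\[
\cQ_a:=\{q\ne0:\ q_i\in\{0,\pm2a_i\}\text{ for }i=1,2,3\}.
\]
Given $p$ and $l\le3n$, there are $\preceq1$ pairs $a\in\cA$, $q\in\cQ_a$ with $|p+q|^2=l$. To see this, distinguish the number of nonzero coordinates of $q$.
\begin{itemize}
\item If there is one, it has at most two possible values, and each confines $a$ to a plane.
\item If there are two, they correspond to a representation of a given integer as a sum of two squares, and they determine $a$.
\item If there are three, then $p\ne0$ because $|q|^2=4n$, and $q/2\in\cE$ is confined to a plane.
\end{itemize}
The pairs with $|p+q|^2>3n$ have $D(p+q)\ge n$. Hence $\sum_{a\in\cA}\sum_{q\in\cQ_a}D(p+q)^{-1}\preceq1$, and \eqref{eq:schur} gives
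\begin{equation}\label{eq:diag}
\sum_{a\in\cA}|\ip{(e_a^2-1)w}{w'}|\preceq\|w\|_+\|w'\|_+ .
\end{equation}

The operator $W_{ab}$ sends the frequency $p$ to the frequencies $p+a'+b'$, with coefficients bounded by $1$. Here $a'\in[a]\setminus\{-p\}$ and $b'\in[b]\setminus\{-p\}$, because the two rank-one terms cancel the cases $a'=-p$ and $b'=-p$. Let $\omega_p(a,b)$ be the sum of $D(p+a'+b')^{-1}$ over these $a',b'$. Applying \eqref{eq:bilinear} with $q=p+a'$ gives
\begin{equation}\label{eq:omega}
\sum_{b\in\cA\setminus\{a\}}\omega_p(a,b)\preceq1\qquad\text{for all }p\text{ and }a .
\end{equation}
Moreover, a nonzero vector is a sum of two points of $\cE$ in $\preceq1$ ways. So
\begin{equation}\label{eq:parseval}
\sum_{a\ne b\in\cA}\ip{e_ae_b}{\varphi_i\varphi_j}^2\preceq\|\varphi_i\varphi_j\|^2\preceq1 .
\end{equation}

\emph{Step 3: choice of $S$.} Call $a\ne b\in\cA$ \emph{linked} if a point of $[a]$ and a point of $[b]$ occur together in a nondegenerate quadruple of $\cE$, as defined before Lemma~\ref{lem:sphere}. By part (i) of that lemma, there are $\preceq K$ linked pairs.

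Form $S_0$ by keeping each point of $\cA$ independently with probability $\veps$. We claim that, with positive probability, $S_0$ has at least $\frac34\veps|\cA|$ points and $\preceq\veps^2K$ linked pairs, and satisfies
\begin{gather}
\sup_p\sum_{a\ne b\in S_0}\omega_p(a,b)\preceq\veps^2K,\label{eq:S1}\\
\sum_{i,j}\sum_{a\ne b\in S_0}\ip{e_ae_b}{\varphi_i\varphi_j}^2\preceq\veps^2r^2,\qquad
\sum_{i,j}\sum_{a\in S_0}|\ip{(e_a^2-1)\varphi_i}{\varphi_j}|\preceq\veps r^2 .\label{eq:S2}
\end{gather}
The bound on $|S_0|$ follows from Chebyshev's inequality. The bound on linked pairs and \eqref{eq:S2} follow from Markov's inequality, using \eqref{eq:diag} and \eqref{eq:parseval}.

For fixed $p$, the sum in \eqref{eq:S1} has mean $\preceq\veps^2K$ by \eqref{eq:omega}. Adding or removing one point changes it by $\preceq1$. By McDiarmid's bounded differences inequality, it exceeds its mean by $K^{2/3}\le\veps^2K$ with probability at most $\exp(-K^{1/3-o(1)})$. This handles the $O(K^6)$ points with $|p|\le10\sqrt n$. For all other $p$ the sum is at most $C|\cA|^2/n\le C$. The claim follows.

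Delete one point from each linked pair. At least $m_0$ points remain, and we let $S$ consist of $m$ of them. The bounds \eqref{eq:S1} and \eqref{eq:S2} pass to $S$.

\emph{Step 4: condition (a).} We verify it on all of $\cE_+$. An entry of $W_{ab}$ between $p,p'\in\cE$ would give a nondegenerate quadruple $(a',b',p,-p')$. There is none for $a,b\in S$.

Next suppose that $p$ and $p+q$ lie in $\cE$, with $q\in\cQ_a$. Then $y:=p+q/2\in K\ZZ^3$ satisfies $y\cdot q=0$ and $|y|^2=n-|q|^2/4$. It follows that $y$ vanishes on the support of $q$. This is immediate if the support has one or three elements, and it follows from Lemma~\ref{lem:sphere}(ii) if it has two. So $p+q$ is obtained from $p$ by sign changes. Hence the matrix $\ip{e_a^2e_p}{e_{p'}}$ is diagonal on $\cE_+$. Its diagonal entry is $(3/2)^t$, where $t$ is the number of indices $i$ with $p_i=a_i$.

For $p\ne a$ we have $t\le1$. For $p\in S\setminus\{a\}$ we have $t=0$. Indeed, if $p_1=a_1$, say, then $a$ and $p$ are linked by the quadruple
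\[
(a_1,a_2,a_3),\quad(a_1,-a_2,-a_3),\quad(-p_1,p_2,p_3),\quad(-p_1,-p_2,-p_3).
\]
By \eqref{eq:W}, the diagonal entry of $W$ on $S$ is $(27/8-1-2)/m=\kappa/m$. The other diagonal entries are nonnegative integer multiples of $1/(2m)$.

\emph{Step 5: the action on the range of $P$, and condition (c).} Let $V^\flat$ be the part of $V$ with frequencies $|q|\le K^\delta$. By smoothness, $\|V-V^\flat\|_\infty\le CK^{-2}$. Since $\cE\subset K\ZZ^3$, the definition of $\cG$ shows that the range of $V^\flat P$ contains only frequencies with $D\ge K$. Thus
\begin{equation}\label{eq:VP}
\|D^{-1/2}VP\|\le CK^{-1/2},\qquad\|P_1VP\|\le C\|D^{-1}VP\|\le CK^{-1}.
\end{equation}

Let $w=Pw$. By Step 4, $QWw$ is the part of $v_s^2w$ with frequencies outside $\cE$. All these functions are functions of $Kx$, so we can write $QWw(x)=f(Kx)$. Let $D'$ be the weight for $n'$. Lemma~\ref{lem:bilinear}, applied with $n'$, gives $\|D'^{-1/2}f\|\preceq\|w\|$. For $p\notin\cE'$ we have $\big||Kp|^2-n\big|\ge K^2D'(p)/2$. Therefore
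\begin{equation}\label{eq:WP}
\|QWw\|_-\preceq K^{-1}\|w\|,\qquad\|(-\Delta-n)^{-1}QWw\|_4\preceq K^{-2}\|w\| .
\end{equation}

Since $(W-\kappa/m)v_s=QWv_s$, the function $u_s:=-(-\Delta-n)^{-1}(V^\flat v_s+\beta QWv_s)$ satisfies the residual bound in (c). Furthermore,
\[
(-\Delta-n)^{-1}V^\flat v_s=\sum_{0<|q|\le K^\delta}\hat V(q)e^{iq\cdot x}\sum_{a\in\cE}\frac{\hat v_s(a)e^{ia\cdot x}}{2a\cdot q+|q|^2}.
\]
By Lemma~\ref{lem:sphere}(iii), the denominators that occur have modulus at least $K^{2-4\delta}$. By Lemma~\ref{lem:bilinear}, each inner sum has $L^4$ norm $\preceq\rho$. Since $\sum|\hat V(q)|<\infty$, this and \eqref{eq:WP} give $\|u_s\|_4\preceq\rho$.

\emph{Step 6: choice of the signs, and condition (b).} Recall that $m\asymp\veps K$. For all signs, \eqref{eq:W}, \eqref{eq:schur}, \eqref{eq:diag} and \eqref{eq:S1} give
\[
\|W\|_*\preceq\frac1m+\frac{\veps^2K}m\preceq\veps .
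\]
Together with \eqref{eq:VP} this gives $\|E\|_*=o(1)$.

By \eqref{eq:VP} and \eqref{eq:WP}, the operator $E$ satisfies the other two bounds in (b), apart from the contributions of $W\Pi$ and $\Pi W\Pi$. To estimate these, take $s$ uniformly at random. The products $s_as_b$ are orthonormal for distinct unordered pairs, and $W_{ab}\varphi_i=e_ae_b\varphi_i$. Let $W'$ be the last term of \eqref{eq:W}. By \eqref{eq:S1} and \eqref{eq:S2},
\begin{align*}
\mathbb E\sum_i\|W'\varphi_i\|_-^2&\le\frac C{m^2}\sum_{i,p}|\hat\varphi_i(p)|^2\sum_{a\ne b\in S}\omega_p(a,b)\preceq\frac rK,\\
\mathbb E\sum_{i,j}\ip{W'\varphi_i}{\varphi_j}^2&=\frac2{m^2}\sum_{i,j}\sum_{a\ne b\in S}\ip{e_ae_b}{\varphi_i\varphi_j}^2\preceq\frac{r^2}{K^2}.
\end{align*}
By Markov's inequality, both bounds hold without the expectation for a set $\Sigma$ containing at least half of all sign vectors. For the first term of \eqref{eq:W} we use \eqref{eq:diag} and \eqref{eq:S2}, and the second term vanishes on the range of $\Pi$. For $s\in\Sigma$ we obtain
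\[
\|D^{-1/2}W\Pi\|\preceq\frac1m+\sqrt{\frac rK}\preceq K^{-1/2+2\delta},\qquad
\|\Pi W\Pi\|\preceq\frac{r^2+r}K\preceq K^{-1+6\delta}.
\]
These are $o(\sqrt\eta)$ and $o(\eta)$, respectively, so (b) holds.

Proposition~\ref{prop:construct} now gives $2^{m-2}$ eigenvectors, where $m\ge c\Lambda^{1/4-3\delta}$.
\end{proof}

\subsection{Growth of the counting function}
The upper and lower bounds can now be combined.

\begin{theorem}[Number of eigenpairs]\label{thm:main}
Let $\beta>0$ and $\tau>0$, let $V_0$ be admissible, and let $V$ be given by \eqref{eq:random}. For almost every $\xi$, the number $N(\Lambda)$ is finite for all $\Lambda$, and as $\Lambda\to\infty$,
\begin{align*}
\log\log N(\Lambda)&=(\log2+o(1))\frac{\log\Lambda}{\log\log\Lambda}&&\text{if }d=2,\\
\Lambda^{1/4-o(1)}\le\log N(\Lambda)&\le\Lambda^{1/2+o(1)}&&\text{if }d=3 .
\end{align*}
The lower bounds hold for every admissible $V$ and every $\beta\ne0$.
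\end{theorem}
\begin{proof}
The potential \eqref{eq:random} is admissible for every $\xi$, so the lower bounds follow from Theorems~\ref{thm:square} and~\ref{thm:cube}. By Theorem~\ref{thm:gap}, almost surely and for large $\Lambda$, Theorem~\ref{thm:upper} with $\gamma=\exp(-\Lambda^C)$ counts all eigenpairs with $\lambda\le\Lambda$. With \eqref{eq:MR} this gives $\log N(\Lambda)\le CM\log^2\Lambda\preceq R$.
\end{proof}

The upper exponent for the cube is attained when the interaction may depend on $\Lambda$.

\begin{corollary}[Sharpness of the uniform bound]\label{cor:uniform}
Let $d=3$ and $V=0$. Let $N_\beta(\Lambda)$ be the number of eigenpairs with $\lambda\le\Lambda$ and $g\ge\Lambda^{-2}$. Then
\[
\sup_{0<\beta\le1}\log N_\beta(\Lambda)=\Lambda^{1/2+o(1)}.
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, let $K$ be the largest power of two with $3K^2\le\Lambda$. Run the proof of Theorem~\ref{thm:cube} with this $K$ and $\beta=1$. Since $V=0$, the contraction in Proposition~\ref{prop:construct} preserves the functions of $Kx$. So each of the $\exp(cK^{1-12\delta})$ eigenvectors has the form $v(x)=u(Kx)$. Then $u$ is an eigenvector for $\beta=K^{-2}$, with eigenvalue $\lambda/K^2\le3K^2$ and gap at least $c\eta/K^2\ge\Lambda^{-2}$.
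\end{proof}

\section{Concluding remarks}
The local convergence theory of \eqref{eq:invit} closely parallels that of linear inverse iteration \cite{JKM,AHP}. On the square and the cube the global behavior does not, for any $\beta\ne0$ and any admissible potential. A shift can be close to an eigenvalue, relative to its gap, for superpolynomially many eigenpairs at once. The starting vector then decides which of them is found. Their basins of attraction are disjoint, so under any distribution of starting vectors most of them are reached with superpolynomially small probability. For the same reason of size, no method can list all eigenpairs below $\Lambda$ in time polynomial in $\Lambda$.

The exact exponent for the cube at fixed $\beta$ remains open. Our lower bound loses a factor of two in the exponent because we dilate the sphere by $K$ to obtain \eqref{eq:WP}. We have also not treated rotation, upper bounds for complex eigenvectors, or lower bounds on other domains.

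\appendix
\section{Choice of the circle and the sphere}\label{sect:arith}
Throughout, $0<\delta<1/100$ is fixed.

\begin{lemma}[A circle with many separated points]\label{lem:circle}
Let $d=2$ and fix $C_0>0$. For large $\Lambda$ there are integers $k\ge(1-2\delta)\log\Lambda/\log\log\Lambda$, with $k=o(\log\Lambda)$, and $n\in[\Lambda^{1/2},\Lambda/2]$ such that $|\cE_+|=2^k$ and
\[
|a-b|\ge\Lambda^{1/5},\qquad|a\cdot q|\ge\Lambda^{1/5}
\]
for all distinct $a,b\in\cE$ and all $q\in\ZZ^2$ with $0<|q|\le2^{C_0k}$.
\end{lemma}
\begin{proof}
Put $y:=(\log\Lambda)^{1+\delta}$, $k:=\lfloor\log\Lambda/\log y\rfloor-1$ and $\ell:=\lfloor\delta k\rfloor$. Let $\mathcal P$ be the set of primes $p\le y$ with $p\equiv1\pmod4$. By the prime number theorem for progressions, $|\mathcal P|/k\to\infty$.

Choose distinct $p_1,\dots,p_k\in\mathcal P$ uniformly at random, and let $n$ be their product. Then $\Lambda^{1/2}\le k!\le n\le\Lambda/2$. Let $\vartheta_p$ be the argument of a Gaussian prime above $p$. The $4\cdot2^k$ points of $\cE$ have the arguments $\sum_j\pm\vartheta_{p_j}$ modulo $\pi/2$.

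A nontrivial integer combination $\sum c_p\vartheta_p$ is the argument of a Gaussian integer of modulus at most $y^{\sum|c_p|/2}$. By unique factorization, this integer does not lie on an axis. Hence
\begin{equation}\label{eq:liouville}
\dist\Big(\sum c_p\vartheta_p,\tfrac\pi2\ZZ\Big)\ge y^{-2\ell}\ge\Lambda^{-2\delta}\qquad\text{if }0<\sum|c_p|\le4\ell .
\end{equation}

Consider the events that $\sum_jc_j\vartheta_{p_j}$ lies within $\Lambda^{-3\delta}$ of $\vartheta$ modulo $\pi/2$. Here either $c\in\{0,\pm2\}^k\setminus\{0\}$ and $\vartheta=0$, or $c\in\{\pm1\}^k$ and $\vartheta$ is the argument of one of the vectors $q$. There are $e^{O(k)}$ such events. If none occurs, the lemma follows, since $\sqrt n\,\Lambda^{-3\delta}\ge\Lambda^{0.22}$.

By \eqref{eq:liouville}, an event with at most $\ell$ nonzero $c_j$ is impossible. For any other event, choose $\ell$ positions with $c_j\ne0$ and condition on the primes in the remaining positions. By \eqref{eq:liouville}, any two outcomes in the event use the same set of $\ell$ primes. The event therefore has probability at most
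\[
\binom{|\mathcal P|-k+\ell}\ell^{-1}\le\Big(\frac\ell{|\mathcal P|-k}\Big)^\ell .
\]
For any fixed $C$ this is eventually less than $e^{-Ck}$. So with positive probability no event occurs.
\end{proof}

A \emph{nondegenerate quadruple} consists of four points of $\ZZ^3$ of equal length whose sum is zero, such that no two of them sum to zero. In the next lemma, $\preceq$ allows a factor $K^{o(1)}$.

\begin{lemma}[A sphere with few quadruples]\label{lem:sphere}
There is $c>0$ with the following property. For large $K$ there are an integer $n'\in[K^2,2K^2]$ and a set $\cA'$ of $\lceil cK\rceil$ points of $\cE':=\{a\in\ZZ^3:|a|^2=n'\}$, all with positive coordinates, such that:
\begin{itemize}
\item[(i)] $\cE'$ contains $\preceq K$ nondegenerate quadruples;
\item[(ii)] for $a\in\cA'$ and any ordering of the coordinates, there is no $y\in\ZZ^3$ with $(y_1,y_2)\ne0$, $a_1y_1+a_2y_2=0$ and $|y|^2=a_3^2$;
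\item[(iii)] $|a\cdot q|\ge K^{1-4\delta}$ for $a\in\cA'$ and all $q\in\ZZ^3$ with $0<|q|\le K^\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
We first show that the spheres of radius at most $2K$ contain $\preceq K^3$ nondegenerate quadruples in total. For a quadruple $(a,b,b',b'')$, the vectors $a+b$, $a+b'$, $a+b''$ are nonzero and mutually orthogonal. Their sum is $2a$, so they determine the quadruple. Write them as multiples of primitive vectors $x,y,z$, with lengths in dyadic ranges $A_1\le A_2\le A_3$. The multiples can be chosen in $O(K^3/(A_1A_2A_3))$ ways. It suffices to show that there are $\preceq A_1A_2A_3$ primitive triples.

We have $x\times y=\pm hz$ with an integer $h\asymp A_1A_2/A_3$. The identity $x\times(x\times y)=-|x|^2y$ shows that $h$ divides $|x|^2$. So for given $x$ there are $\preceq1$ values of $h$.

Choose $w\in\ZZ^3$ with $w\cdot x=1$. The identity $w\times(x\times y)=(w\cdot y)x-y$ shows that $y\in\ZZ x+h\ZZ^3$. The lattice $x^\perp\cap\ZZ^3$ has covolume $|x|$ and meets $h^2$ residue classes modulo $h$. At most $h$ of these classes contain a multiple of $x$. Hence $y$ lies in a planar lattice of covolume at least $h|x|$.

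Such a lattice has $O(1+A_2^2/(h|x|))$ directions that contain a vector of length $O(A_2)$. Indeed, vectors in consecutive directions span non-overlapping triangles of area at least $h|x|/2$. The number of primitive triples is therefore
\[
\preceq A_1^3\Big(1+\frac{A_2A_3}{A_1^2}\Big)\le2A_1A_2A_3 .
\]

Next we count the points $a$ with positive coordinates and $|a|\le2K$ that violate (ii) or (iii). There are $O(K^2\log K)$ pairs of nonzero orthogonal vectors $(a_1,a_2)$, $(y_1,y_2)$ of length at most $2K$. For each pair, the equation $(a_3-y_3)(a_3+y_3)=y_1^2+y_2^2$ has $\preceq1$ solutions. So (ii) fails for $\preceq K^2$ points. Each $q$ excludes $O(K^{3-4\delta})$ points, so (iii) fails for $O(K^{3-\delta})$ points.

For $l\in[K^2,2K^2]$, let $G(l)$ be the number of points with positive coordinates and $|a|^2=l$ that satisfy (ii) and (iii). Let $T(l)$ be the number of nondegenerate quadruples on this sphere. We have shown that $\sum_lG(l)\ge4cK^3$ for some $c>0$, and that $\sum_lT(l)\le2c\,\omega K^3$ for some $1\le\omega\preceq1$. Hence some $l=n'$ has $G(n')-T(n')/\omega\ge cK$. Then $G(n')\ge cK$, and $T(n')\le\omega G(n')\preceq K$.
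\end{proof}

\end{document}
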